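# Singular c-Optimal Designs Are Hard to Find in Trigonometric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elfving's theorem, in its linear or semidefinite programming form, yields a \(c\)-optimal design with at most \(k\) support points, where \(k\) is the number of parameters. We ask whether fewer points can be found efficiently in trigonometric regression of degree \(d\) on \(n\) equally spaced points, where \(k=2d+1\). Fix \(0<\varepsilon<1\) and an arc whose length is a rational multiple of \(\pi\). Throughout the range \(\min\{d,n-2d\}\ge n^{\varepsilon}\), it is NP-hard to distinguish two cases: some \(c\)-optimal design has fewer than \(k\) points, or no design with fewer than \(k\) points can estimate \(c^T\theta\) at all. The instance is encoded in \(c\) alone, which is given exactly in a cyclotomic field. On the full circle, for suitable \(n\) and \(d\), the problem stays NP-hard when the optimal design in the first case has at most \(k-k^{1-\varepsilon}\) points. The saving \(k^{1-\varepsilon}\) cannot be raised to \(k/2\) unless P = NP.

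**Keywords:** Elfving theorem, Semidefinite programming, Singular designs, Sparsity, NP-hardness, Roots of unity.

## 1 Introduction

The theorem of Elfving (1952) turns the search for a \(c\)-optimal design into an \(\ell_1\) problem. On a finite design space it can be solved by linear programming (Harman and Jurík 2008) or by the semidefinite program (SDP) of Qi (2009). Qi tested his program on trigonometric regression over an equispaced grid. Most of the designs he obtained had as many points as parameters, and two had fewer. He asked whether the simplex method can find such *singular* designs effectively, and he left the theory of their sparsity open. This paper shows that, in the same model, no efficient method can always find them unless P = NP.

Consider the linear model with regression vector
\[
x(t)=(1,\sin t,\cos t,\dots,\sin dt,\cos dt)^T\in\mathbb R^k,\qquad k=2d+1,
\]
and uncorrelated errors of equal variance. Fix \(\tau\in(0,\pi]\) with \(\tau/\pi\) rational. The design points are
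\[
t_j=-\tau+j\omega,\qquad j=0,\dots,n-1,\qquad n\ge k,
\]
where \(\omega=2\tau/(n-1)\) if \(\tau<\pi\), and \(\omega=2\pi/n\) if \(\tau=\pi\). Qi's experiments have \(\tau=\pi/2\). Write \(x_j=x(t_j)\). We call \(u\in\mathbb R^n\) a *representation* of \(c\) if \(c=\sum_j u_jx_j\). The following form of Elfving's theorem can be read from [13, Theorem 2.14].

**Theorem 1.1** *Let \(c\ne0\). The optimal designs for \(c^T\theta\) are exactly those with weights \(|u_j|/\|u\|_1\), where \(u\) is a representation of \(c\) of least \(\ell_1\) norm.*

The first coordinate of every \(x_j\) is 1, so all representations of \(c\) have the same sum. Hence *a nonnegative representation always gives an optimal design*.

By [14, Theorem 3.2], the optimal designs are also the normalized optimal solutions of
\[
\min\ \sum_j y_j\quad\text{s.t.}\quad \sum_j y_jx_jx_j^T\succeq cc^T,\quad y\ge0. \tag{1}
\]
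Let \(s(c)\) be the least support size of an optimal design. Let \(s_0(c)\) be the least support size of a design under which \(c^T\theta\) is estimable, that is, of a representation of \(c\). These are the sizes of the sparsest optimal solution and the sparsest feasible solution of (1). We always have
\[
s_0(c)\le s(c)\le k
\]
(see [13, Section 8.3]). Any \(k\) of the \(x_j\) are linearly independent, so a design is singular exactly when it has fewer than \(k\) points.

We prove two lower bounds. In both, \(n\) is written in unary and \(c\) is given exactly in a cyclotomic field.

* Theorem 3.2 shows that it is NP-hard to distinguish \(s(c)\le k-1\) from \(s_0(c)=k\). The reduction works for every sufficiently large \(n\) and every \(d\) with \(\min\{d,n-2d\}\ge n^{\varepsilon}\).
* Theorem 4.2 shows that on the full circle, with \(n\) and \(d\) chosen by the reduction, it is NP-hard to distinguish \(s(c)\le k-k^{1-\varepsilon}\) from \(s_0(c)=k\).

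Both ranges are nearly the largest possible. Trying all supports of size \(2d\) takes at most \(n^{\min\{2d,n-2d\}}\) trials, which is subexponential when \(\min\{d,n-2d\}=n^{o(1)}\). And when \(s_0(c)\le k/2\), the sparsest representation is unique and Prony's classical method computes it.

The earlier hardness results known to us let the reduction choose the regression vectors or the evaluation points. This is true of sparse approximation (Natarajan 1995) and of exact \(c\)-optimal design (Černý and Hladík 2012). Harman, Filová and Rosa (2023) find optimal designs of least support by listing the vertices of the polytope of optimal designs.

The closest results come from coding theory. The representations of \(c\) form a coset of a generalized Reed–Solomon code, and \(s_0(c)\) is the least weight in that coset. Over large finite fields, with specially chosen evaluation points, Guruswami and Vardy (2005) proved that decoding at radius \(k-1\) is NP-hard. Gandikota, Ghazi and Grigorescu (2018) reached radius \(k-\Omega(\log n/\log\log n)\). Our results are in characteristic zero and do not imply theirs. They hold for prescribed evaluation points, they produce positive weights, and on the full circle they reach radius \(k-k^{1-\varepsilon}\) with \(n\le3k\).

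We borrow from those two papers the idea of constraining the leading coefficients of the polynomial that vanishes on the support. On an equispaced grid this alone does not suffice: when \(e^{i\omega}\) has prime order, a sum of distinct powers of \(e^{i\omega}\) essentially determines its terms. We prescribe only the imaginary part of a chosen multiple of that sum. The real part remains free, and this leaves enough room to encode satisfiability.

Section 2 collects three lemmas. Section 3 proves the result for general grids. Section 4 enlarges the gap on the full circle, and Section 5 concludes.

## 2 Preliminaries

Put \(q=e^{i\omega}\) and \(q^{1/2}=e^{i\omega/2}\). Then \(q\) is a root of unity of some order \(N\), with \(n\le N=O(n)\). The coordinates of \(c\) are real elements of the field \(\mathbb Q(i,e^{i\tau},q^{1/2})\), which has degree \(O(n)\). They are given as rational combinations of its roots of unity. Linear algebra and sign tests in this field take polynomial time.

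Let \(\mathcal T_d\) be the space of real trigonometric polynomials of degree at most \(d\), with the maximum norm on the circle. We write its elements as
\[
f=\sum_{|\nu|\le d}\hat f(\nu)z^\nu,\qquad z=e^{i(t-t_0)},
\]
so that \(t_j\) corresponds to \(z=q^j\). We identify \(c\) with the functional \(c(f)=h^Tc\), where \(f=h^Tx\), and extend it complex-linearly. The numbers \(c(z^\nu)\) are its *moments*. A representation is then a vector \(u\) with \(c(f)=\sum_ju_jf(t_j)\) for all \(f\).

For a set \(S\) of \(2d\) grid indices, define
\[
S(X)=\sum_{j\in S}X^j,\qquad \sigma_S(t)=\prod_{j\in S}2\sin\frac{t-t_j}{2}\in\mathcal T_d .
\]
Note that \(S'(1)\) is the sum of the indices in \(S\). Factoring each sine gives
\[
\sigma_S=(-1)^dq^{-S'(1)/2}z^{-d}\prod_{j\in S}(z-q^j),
\]
and therefore
\[
\hat\sigma_S(d)=(-1)^dq^{-S'(1)/2},\qquad \hat\sigma_S(d-1)=-S(q)\,\hat\sigma_S(d). \tag{2}
\]
Set \(\Gamma=N^{2d}\).

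**Lemma 2.1** *Let \(|S|=2d\).*

*(i) A functional \(L\) has a representation supported in \(S\) iff \(L(\sigma_S)=0\). Its entries are then at most \(\Gamma\|L\|\) in modulus. The equivalence also holds for complex functionals and complex representations.*

*(ii) For \(f\in\mathcal T_d\),*
\[
2\,\mathrm{Im}\frac{\hat f(d)}{\hat\sigma_S(d)}=\sum_{j\in S}\frac{f(t_j)}{\sigma_S'(t_j)} .
\]

*(iii) For \(j\in S\) we have \(\Gamma^{-1}\le|\sigma_S'(t_j)|\le\Gamma\). Moreover, \(\sigma_S'(t_j)>0\) iff an odd number of elements of \(S\) are smaller than \(j\).*

**Proof.** For distinct grid indices, \(4/N\le|2\sin((t_i-t_j)/2)|\le2\). This gives the bounds in (iii). The negative factors of \(\sigma_S'(t_j)\) come from the elements of \(S\) larger than \(j\), and \(|S|\) is even. This gives the sign.

For (i), add one grid index to \(S\). The Lagrange basis polynomials \(\ell_j\) on these \(k\) points have norm at most \(\Gamma\), and the unique representation of \(L\) on them has entries \(L(\ell_j)\). The basis polynomial of the added point is a nonzero multiple of \(\sigma_S\).

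For (ii), apply the residue theorem to \(f/\sigma_S\) in a vertical strip of width \(2\pi\). The quotient tends to \(\hat f(d)/\hat\sigma_S(d)\) as \(\mathrm{Im}\,t\to-\infty\), and to the complex conjugate as \(\mathrm{Im}\,t\to+\infty\). \(\square\)

Thus \(s_0(c)<k\) iff \(c(\sigma_S)=0\) for some \(S\) of size \(2d\). The next standard fact lets this single equation impose many conditions.

**Lemma 2.2** *Let \(K\) be a positive integer, and let \(\alpha_0,\dots,\alpha_r\) be algebraic integers all of whose conjugates have modulus less than \(K\). If \(\sum_jK^j\alpha_j=0\), then every \(\alpha_j\) is zero.*

**Proof.** Otherwise the first nonzero \(\alpha_j\), divided by \(K\), is a nonzero algebraic integer whose conjugates all have modulus less than 1. Its norm would be a nonzero integer of modulus less than 1. \(\square\)

We also need to pass from an equation at \(q\) to an identity between polynomials, even when terms of large degree are present. The alternating sum used below is a classical tool for vanishing sums of roots of unity (compare de Bruijn 1953). Let \(\mathcal P\) be the set of prime divisors of \(N\), and let \(\varphi\) be Euler's function.

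**Lemma 2.3** *Let \(\Lambda\) be a positive integer with \(2^{|\mathcal P|+2}\Lambda<\varphi(N)\). In time polynomial in \(N\) one can find a set \(\mathcal K\) of at most \(2^{|\mathcal P|+1}(4\Lambda+1)\) residues modulo \(N\) with the following property.*

*Let \(G_0,\Delta_0,\Delta_1\) be integer polynomials. Suppose that \(G_0\) and \(\Delta_0\) have degree at most \(\Lambda\), and that no exponent of \(\Delta_1\) lies in \(\mathcal K\) modulo \(N\). If \(G_0(q^{-1})(\Delta_0(q)+\Delta_1(q))\) is real, then*
\[
G_0(X^{-1})\Delta_0(X)=G_0(X)\Delta_0(X^{-1}).
\]

**Proof.** Let \(|\cdot|_N\) denote the distance to \(N\mathbb Z\). Choose \(a_p\in\{1,\dots,p-1\}\) independently and uniformly for \(p\in\mathcal P\). For \(I\subseteq\mathcal P\) put
\[
\kappa_I=\sum_{p\in I}a_pN/p,\qquad N_I=\prod_{p\in I}p .
\]
If \(I\neq\emptyset\), then \(\kappa_I/N\) modulo 1 is uniform on the \(\varphi(N_I)\) reduced fractions with denominator \(N_I\). At most \(4\Lambda N_I/N\) of these lie within \(2\Lambda/N\) of an integer. Hence \(|\kappa_I|_N\le2\Lambda\) has probability at most
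\[
\frac{4\Lambda N_I}{N\varphi(N_I)}\le\frac{4\Lambda}{\varphi(N)} .
\]
By the union bound, some choice has \(|\kappa_I|_N>2\Lambda\) for every nonempty \(I\). There are at most \(N\) choices, so we can find one by search. Let \(\mathcal K\) consist of the residues within distance \(2\Lambda\) of some \(\pm\kappa_I\), including \(\kappa_\emptyset=0\).

For \(l=0,1\) put \(H_l=G_0(X^{-1})\Delta_l(X)-G_0(X)\Delta_l(X^{-1})\), and let \(H=H_0+H_1\). By hypothesis \(H(q)=0\), so \(H\) vanishes at all primitive \(N\)-th roots of unity. Therefore \(H\prod_p(1-X^{-a_pN/p})\) vanishes at every \(N\)-th root of unity. Write \(H[\nu]\) for the sum of the coefficients of \(H\) whose exponents are congruent to \(\nu\) modulo \(N\). We obtain
\[
\sum_{I\subseteq\mathcal P}(-1)^{|I|}H[\nu+\kappa_I]=0\qquad\text{for all }\nu .
\]
Take \(|\nu|\le\Lambda\). The definition of \(\mathcal K\) gives \(H_1[\nu+\kappa_I]=0\) for every \(I\). The exponents of \(H_0\) lie in \([-\Lambda,\Lambda]\), so \(H_0[\nu+\kappa_I]=0\) for \(I\ne\emptyset\). Hence \(H_0[\nu]=0\). Since \(N>2\Lambda\), this means \(H_0=0\). \(\square\)

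The following example shows how strongly the least support depends on arithmetic.

**Example 2.4** Let \(\tau=\pi\) and \(c=(1,0,\dots,0)^T\). If \(d+1\) divides \(n\), equal weights on a regular \((d+1)\)-gon represent \(c\), so \(s(c)\le d+1\). Now let \(n\) be prime. Tao (2005) proved that a nonzero \(u\) and its discrete Fourier transform have supports of total size at least \(n+1\). The transform of a representation of \(c\) has \(2d\) zeros, so \(s_0(c)=k\).

## 3 Singular Optimal Designs on a General Grid

We reduce from positive one-in-three satisfiability, which is NP-complete [6, problem LO4]. An instance consists of three-element sets \(C_1,\dots,C_J\subseteq\{1,\dots,V\}\), with \(J\ge1\). A *solution* is a vector \(\chi\in\{0,1\}^V\) with \(\sum_{v\in C_j}\chi_v=1\) for every \(j\).

The first step encodes an instance in one polynomial equation. For a Laurent polynomial \(A\), write \(A^*(w)=A(1/w)\). The support of \(A\) is its set of exponents. We call \(A\) *binary* if its coefficients lie in \(\{0,1\}\).

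**Lemma 3.1** *From an instance one can compute, in polynomial time, an integer \(\Lambda\ge42\) polynomially bounded in \(V+J\), binary polynomials \(G,T\), and sets of integers \(E^+,E^-\) with the following properties.*

*(i) The sets \(E^\pm\) and the supports of \(G\) and \(T\) lie in \([1,\Lambda/7]\). The support of \(T\) is disjoint from \(E^+\).*

*(ii) If the instance has a solution, there is an integer polynomial \(A\) such that \(GA-T\) and \(GA^*\) are binary, with supports in \(E^+\) and \(E^-\) respectively.*

*(iii) If binary polynomials \(Y^\pm\) with supports in \(E^\pm\) satisfy*
\[
G^*(Y^++T)=G\,(Y^-)^*, \tag{3}
\]
*then the instance has a solution.*

**Proof.** Put \(\beta_v=2Vv^2+v\). The sum \(\beta_u+\beta_v\) determines \(u+v\in[2,2V]\) by reduction modulo \(2V\). It then determines \(u^2+v^2\), and hence \(\{u,v\}\). In particular, the differences \(\beta_u-\beta_v\) with \(u\ne v\) are distinct. Set
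\[
b=\beta_V,\qquad \alpha_j=4bj,\qquad a=4b(J+1),\qquad M=5a,\qquad \Lambda=42a,
\]
and define
\[
P=\sum_j\sum_{v\in C_j}w^{\alpha_j-\beta_v},\qquad G=w^M+P,\qquad T=\sum_jw^{\alpha_j},\qquad A_\chi=\sum_v\chi_vw^{\beta_v}.
\]
With \(\mathbf 1\) the all-ones vector, let \(E^+\) be the support of \(GA_{\mathbf 1}\) with the \(\alpha_j\) removed, and let \(E^-\) be the support of \(GA_{\mathbf 1}^*\). Property (i) is immediate. We have
\[
PA_\chi=\sum_j\sum_{v\in C_j}\sum_u\chi_uw^{\alpha_j+\beta_u-\beta_v},\qquad
PA^*_\chi=\sum_j\sum_{v\in C_j}\sum_u\chi_uw^{\alpha_j-\beta_u-\beta_v}.
\]
In each sum all exponents lie in \([1,a]\), and different values of \(j\) give different exponents.

In \(PA_\chi\), the coefficient of \(w^{\alpha_j}\) is \(\sum_{v\in C_j}\chi_v\), and every other coefficient is zero or a single \(\chi_u\). In \(PA_\chi^*\), every coefficient is zero, a single \(\chi_u\), or a sum \(\chi_u+\chi_v\) with distinct \(u,v\) in one set \(C_j\). The terms \(w^MA_\chi\) and \(w^MA_\chi^*\) have exponents above \(a\). So (ii) holds with \(A=A_\chi\) for a solution \(\chi\).

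For (iii), write
\[
Y^++T=w^MA+B,\qquad (Y^-)^*=w^{-M}A_1+B_1,
\]
where \(A,B,A_1,B_1\) have exponents in \([-a,a]\). By the definition of \(E^+\), we have \(A=A_\chi\) for some \(\chi\in\{0,1\}^V\), and the coefficient of \(w^{\alpha_j}\) in \(B\) is 1.

Since \(M>4a\), the terms of (3) near the exponents \(M\), \(-M\) and \(0\) can be compared separately. They give
\[
P^*A=B_1,\qquad B=PA_1,\qquad A+P^*B=A_1+PB_1 .
\]
Substituting the first two equations into the third gives \((1-PP^*)(A-A_1)=0\). As \(P(1)=3J\), we have \(PP^*\ne1\). Thus \(A_1=A\) and \(B=PA_\chi\). Comparing the coefficients of \(w^{\alpha_j}\) shows that \(\chi\) is a solution. \(\square\)

We can now prove the first main result.

**Theorem 3.2** *Fix \(\tau\in(0,\pi]\) with \(\tau/\pi\) rational, and fix \(0<\varepsilon<1\). There are a constant \(C\) and a deterministic algorithm as follows. Its input is an instance together with any integers \(n,d\) satisfying*
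\[
n\ge(V+J)^C,\qquad \min\{d,n-2d\}\ge n^{\varepsilon}.
\]
*In time polynomial in \(n\) it outputs a vector \(c\), whose moments are given as integer combinations of roots of unity, such that:*

*(a) if the instance has a solution, then \(c\) has a nonnegative representation on \(k-1\) points, so \(s(c)\le k-1\);*

*(b) if the instance has no solution, then \(s_0(c)=s(c)=k\).*

**Proof.** Take \(\Lambda,G,T,E^\pm\) from Lemma 3.1. For large \(C\), the number \(n\) is large and \(\Lambda\le n^{\varepsilon/2}\). Recall the standard estimates \(2^{|\mathcal P|}=N^{o(1)}\) and \(\varphi(N)=N^{1-o(1)}\). They show that Lemma 2.3 applies, and that its set \(\mathcal K\) satisfies
\[
|\mathcal K|+\Lambda+1\le2d,\qquad \Lambda+1\le n-2d. \tag{4}
\]

*The layout.* Form the pairs of grid indices
\[
\{6e+1,6e+2\}\quad(e\in E^+),\qquad \{6e-2,6e-1\}\quad(e\in E^-).
\]
They are disjoint and lie in \([1,\Lambda]\). Let \(r\) be their number. A *transversal* is a set containing one index from each pair.

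The index just before a pair is a multiple of 3, so it belongs to no pair. We go through the pairs in increasing order and declare this index a *hole* or not. An index in \([0,\Lambda]\) is *forced* if it is neither a hole nor in a pair. At each pair we decide so that
\[
\#\{\text{forced indices below the pair}\}+\#\{\text{earlier pairs}\}\quad\text{is odd}. \tag{5}
\]
Next we declare forced every grid index above \(\Lambda\) that lies in \(\mathcal K\) modulo \(N\). We add further indices above \(\Lambda\) until the set \(F\) of forced indices has exactly \(2d-r\) elements. The two inequalities in (4) make this possible.

*The vector \(c\).* Define
\[
Q(X)=\sum_{j\in F}X^j+\sum_{e\in E^+}X^{6e+2}+\sum_{e\in E^-}X^{6e-2}-(X-X^2)T(X^6).
\]
If \(e\) is in the support of \(T\), then \(6e+1\in F\). Hence \(Q\) has nonnegative coefficients, with sum \(2d\). Put \(\lambda=(-1)^dq^{Q'(1)/2}\), and define real functionals on \(\mathcal T_d\) by
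\[
L_0(f)=2\,\mathrm{Im}\big(\lambda\hat f(d)\big),\qquad
L_1(f)=2\,\mathrm{Im}\Big(\lambda\,G(q^{-6})\big[\hat f(d-1)+Q(q)\hat f(d)\big]\Big).
\]
Since \(G(1)\le n\), we have \(\|L_1\|\le2n^2\). With \(K=4n^2\Gamma^2\), let
\[
c(f)=L_1(f)+KL_0(f)+\sum_{j\in F}K^{j+2}f(t_j). \tag{6}
\]
The moments of \(c\) are integer combinations of roots of unity, and they can be computed in polynomial time.

For any \(S\) of size \(2d\), put \(\eta=q^{(Q'(1)-S'(1))/2}\) and \(\Delta=S(X)-Q(X)\). By (2),
\[
L_0(\sigma_S)=2\,\mathrm{Im}\,\eta,\qquad L_1(\sigma_S)=-2\,\mathrm{Im}\big(\eta\,G(q^{-6})\Delta(q)\big). \tag{7}
\]

*Proof of (a).* Take \(A\) from Lemma 3.1(ii), and put \(Y^+=GA-T\) and \(Y^-=GA^*\). Choose a transversal as follows. For \(e\in E^+\), take \(6e+1\) if \(w^e\) occurs in \(Y^+\), and \(6e+2\) otherwise. For \(e\in E^-\), take \(6e-1\) if \(w^e\) occurs in \(Y^-\), and \(6e-2\) otherwise.

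Let \(S\) be the union of \(F\) and this transversal. Then \(|S|=2d\) and
\[
\Delta(X)=G(X^6)W(X),\qquad W(X)=(X-X^2)A(X^6)+(X^{-1}-X^{-2})A(X^{-6}).
\]
We have \(W(1)=0\). Also \(W(X)=W(1/X)\), so \(W'(1)=0\) and \(W(q)\) is real. It follows that \(\Delta'(1)=0\), and hence \(\eta=1\). Moreover,
\[
G(q^{-6})\Delta(q)=|G(q^6)|^2W(q)
\]
is real. By (7), \(L_1(\sigma_S)=0\).

By Lemma 2.1(i), \(L_1\) has a representation \(v\) on \(S\) with \(|v_j|\le2n^2\Gamma\). Since \(\eta=1\), we have \(\lambda=1/\hat\sigma_S(d)\), so Lemma 2.1(ii) represents \(L_0\) on \(S\). Thus \(c\) has the representation
\[
u_j=v_j+\frac{K}{\sigma_S'(t_j)}+K^{j+2}\,1_F(j),\qquad j\in S.
\]
If \(j\in F\), then \(u_j\ge K^2-K\Gamma-2n^2\Gamma>0\). If \(j\) is in the transversal, then (5) and Lemma 2.1(iii) give \(\sigma_S'(t_j)>0\), so \(u_j\ge K/\Gamma-2n^2\Gamma>0\). This proves (a).

*Proof of (b).* Suppose \(s_0(c)<k\), so that \(c(\sigma_S)=0\) for some \(S\) of size \(2d\). The numbers \(L_1(\sigma_S)\), \(L_0(\sigma_S)\) and \(\sigma_S(t_j)\) are algebraic integers. Their conjugates have modulus at most \(4n^2\), \(2\) and \(4^d\) respectively, and each bound is less than \(K\). Lemma 2.2, applied to (6), gives
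\[
L_1(\sigma_S)=L_0(\sigma_S)=0,\qquad \sigma_S(t_j)=0\quad(j\in F).
\]
Hence \(F\subseteq S\). By (7), \(\eta=\pm1\) and \(G(q^{-6})\Delta(q)\) is real.

Split \(\Delta=\Delta_0+\Delta_1\), where \(\Delta_0\) contains the terms of degree at most \(\Lambda\). The exponents of \(\Delta_1\) are the elements of \(S\setminus F\) above \(\Lambda\), and none of them lies in \(\mathcal K\). Lemma 2.3 with \(G_0(X)=G(X^6)\) yields
\[
G(X^{-6})\Delta_0(X)=G(X^6)\Delta_0(X^{-1}). \tag{8}
\]
Let \(Y^+\) be the sum of the \(w^e\) over \(e\in E^+\) with \(6e+1\in S\). Let \(Y^-\) be the sum of the \(w^e\) over \(e\in E^-\) with \(6e-1\in S\). Holes are multiples of 3. So the terms of \(\Delta_0\) with exponents congruent to \(1\) and to \(-1\) modulo 6 are, respectively,
\[
X\,(Y^++T)(X^6)\qquad\text{and}\qquad X^{-1}Y^-(X^6).
\]
The terms of (8) with exponents congruent to 1 modulo 6 now give (3). By Lemma 3.1(iii), the instance has a solution. \(\square\)

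**Corollary 3.3** *For \(\tau\) and \(\varepsilon\) as in Theorem 3.2, each of the following questions is NP-complete, even when \(d=\lceil n^{\varepsilon}\rceil\).*

*(i) Is there a singular \(c\)-optimal design? Equivalently, does (1) have an optimal solution with fewer than \(k\) nonzero entries?*

*(ii) Can \(c^T\theta\) be estimated without bias from \(k-1\) observations on the grid?*

**Proof.** Hardness follows from Theorem 3.2. A support certifies (ii). For (i), add an optimal basis of the dual linear program \(\max\{h^Tc:|h^Tx_j|\le1\text{ for all }j\}\). Both certificates can be checked in polynomial time. \(\square\)

In particular, unless P = NP, no polynomial algorithm restricted to singular designs can guarantee any positive efficiency, even when a singular design is optimal.

## 4 Larger Gaps on the Full Circle

Let \(\tau=\pi\). In the variable \(z\), the grid is the group \(\mu_n\) of \(n\)-th roots of unity. We enlarge the gap by pulling an instance back under \(z\mapsto z^m\). A saving of one point then becomes a saving of \(m\) points.

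The difficulty is to exclude new sparse representations that are not pullbacks. The next lemma does this. Its proof adapts the reduction modulo a prime that Frenkel (2003) used for Chebotarev's theorem.

**Lemma 4.1** *Let \(m\) be a prime that does not divide \(n_1\), let \(n=mn_1\), and let \(D\ge0\) be an integer. Suppose \(U:\mu_n\to\mathbb C\) satisfies \(\sum_zU(z)z^\nu=0\) whenever \(|\nu|\le D\) and \(m\nmid\nu\). Then either \(U\) is a function of \(z^m\), or*
\[
|\mathrm{supp}\,U|\ge2D+2-n_1 .
\]

**Proof.** Expand \(U(z)=\sum_{\nu=0}^{n-1}a_\nu z^\nu\), and put \(g(X)=\sum_{m\nmid\nu}a_\nu X^\nu\). Suppose \(g\neq0\). By hypothesis its exponents lie in \([D+1,n-D-1]\).

For \(\zeta\in\mu_{n_1}\), let \(Z_\zeta\) be the set of zeros of \(U\) in the coset \(\zeta\mu_m\). These cosets partition \(\mu_n\). Since \(U-g\) is a function of \(z^m\), the polynomial \(g\) is constant on each \(Z_\zeta\).

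Extend the \(m\)-adic valuation to \(\mathbb C\). Scale \(g\) so that its coefficients lie in the valuation ring and one of them is a unit. Denote reduction modulo the maximal ideal by a bar. No exponent of \(g\) is divisible by \(m\), so \(\bar g'\ne0\). The exponents of \(\bar g'\) lie in \([D,n-D-2]\). Hence it has at most \(n-2D-2\) nonzero roots, counted with multiplicity.

If \(z_0\in Z_\zeta\), then \(\prod_{z\in Z_\zeta}(X-z)\) divides \(g-g(z_0)\) over the valuation ring. Every element of \(\zeta\mu_m\) reduces to \(\bar\zeta\). Therefore \((X-\bar\zeta)^{|Z_\zeta|-1}\) divides \(\bar g'\). The elements \(\bar\zeta\) are nonzero, and they are distinct because \(m\nmid n_1\). Thus
\[
\sum_\zeta(|Z_\zeta|-1)\le n-2D-2,
\]
which is the stated bound. \(\square\)

**Theorem 4.2** *Let \(\tau=\pi\) and fix \(0<\varepsilon<1\). Given \(n,d,c\) with \(n\le3k\), it is NP-hard to distinguish*
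\[
s(c)\le k-k^{1-\varepsilon}\qquad\text{from}\qquad s_0(c)=k .
\]

**Proof.** Apply Theorem 3.2, with exponent \(1/2\), to a grid of polynomial size \(n_1\) and degree \(d_1=\lfloor n_1/4\rfloor\). Put \(k_1=2d_1+1\). Call the output \(\gamma\), and let \(\gamma_\nu\), \(|\nu|\le d_1\), be its moments. They are algebraic integers, and we can compute an integer \(H\) of polynomial length that bounds the moduli of their conjugates.

Choose a prime \(m>\max\{n_1,k_1^{1/\varepsilon}\}\) of polynomial size, and set
\[
n=mn_1,\qquad k=mk_1,\qquad e=\frac{m-1}2,\qquad d=md_1+e .
\]
Then \(k=2d+1\), \(n\le3k\) and \(m\ge k^{1-\varepsilon}\).

Each \(\nu\) with \(|\nu|\le d\) is uniquely \(m\nu_1+\nu_2\) with \(|\nu_1|\le d_1\) and \(|\nu_2|\le e\). For a complex trigonometric polynomial \(R\) of degree at most \(e\), define a functional by
\[
c_R(z^{m\nu_1+\nu_2})=\gamma_{\nu_1}\hat R(-\nu_2).
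\]
Summing over the cosets of \(\mu_m\) shows that
\[
u\text{ represents }\gamma\text{ on }\mu_{n_1}\quad\Longrightarrow\quad R(z)u(z^m)/m\ \text{ represents }c_R\text{ on }\mu_n. \tag{9}
\]

Let \(R_0,\dots,R_{m-2}\) be the real polynomials \(z^l+z^{-l}\) and \(i(z^l-z^{-l})\) for \(1\le l\le e\), and let \(R_{m-1}=1\). Put
\[
K_1=4^dH+1,\qquad R=\sum_{j=0}^{m-1}K_1^jR_j,\qquad c=c_R .
\]
The functional \(c\) is real and has polynomial length. The constant term of \(R\) dominates the others, so \(R>0\) on the circle.

Suppose the instance has a solution. Then \(\gamma\) has a nonnegative representation on \(k_1-1\) points. By (9), \(c\) has one on \(k-m\) points, and so \(s(c)\le k-k^{1-\varepsilon}\).

Conversely, suppose \(c(\sigma_S)=0\) for some \(S\) of size \(k-1\), which we view as a subset of \(\mu_n\). Each \(c_{R_j}(\sigma_S)\) is an algebraic integer whose conjugates have modulus at most \(4^dH\). By Lemma 2.2 all of them vanish. By linearity, \(c_{z^l}(\sigma_S)=0\) for \(|l|\le e\).

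Put \(D=d+e=m(d_1+1)-1\). For \(|\nu|\le D\), let \(\psi(\nu)=\gamma_{\nu/m}\) if \(m\mid\nu\), and \(\psi(\nu)=0\) otherwise. Lemma 2.1(i) provides complex functions \(U_l\) supported in \(S\) with
\[
\sum_zU_l(z)z^\nu=\psi(\nu+l),\qquad |\nu|\le d,\quad |l|\le e .
\]
For \(-e\le l<e\), the functions \(zU_l\) and \(U_{l+1}\) have the same moments of orders \(-d,\dots,d-1\). These are \(|S|\) consecutive orders, so the Vandermonde determinant shows that the two functions are equal. Hence \(U_l=z^lU_0\) for all \(l\), and
\[
\sum_zU_0(z)z^\nu=\psi(\nu)\qquad\text{for all }|\nu|\le D .
\]

We have \(2D+2-n_1=k+m-n_1>|S|\). Lemma 4.1 therefore gives \(U_0(z)=u(z^m)/m\) for some function \(u\) on \(\mu_{n_1}\). The real part of \(u\) represents \(\gamma\), and its support has at most \((k-1)/m<k_1\) points. By Theorem 3.2(b), the instance has a solution. So if it has none, then \(s_0(c)=k\). \(\square\)

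## 5 Conclusion

The SDP (1) describes all \(c\)-optimal designs, and one of them always has at most \(k\) points. Unless P = NP, no polynomial algorithm can go below \(k\) whenever this is possible, even in trigonometric regression on the grids of Theorem 3.2. On the full circle, this remains so when an optimal design saves \(k^{1-\varepsilon}\) points.

The grid is essential here. On the continuous arc, every nonnegative combination of regression vectors has a nonnegative representation with at most \(d+1\) points (Karlin and Studden 1966), but those points need not lie on the grid. Our reductions also rely on exact estimability and on vectors \(c\) with long entries. They say nothing about individual coefficients of \(\theta\), or about designs that tolerate a small bias.

Two questions remain open. The first is whether Theorem 4.2 holds on a proper arc, which does not contain the large regular polygons used in its proof. The second is whether a saving of \(\delta k\) points is hard to detect for some fixed \(0<\delta<1/2\).
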